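# What the Softmax Cahn–Hilliard Model Segments: Ties, Gaps and Loss of Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segmentation model of Li, Sun, Song and Guo regularizes $K$ phase fields and labels each point by the largest one. We ask whether this label map is itself regularized, and determine its sharp-interface limit. The fields converge to sets that may overlap or leave gaps. On the resulting tie set, the labels converge to a pixelwise classifier with no length penalty. The cost of a tie is governed by $\lambda\beta^2$, where $\lambda$ is the fidelity weight and $\beta$ the softmax sharpness. With two phases and $\lambda\beta^2\to0$, the model reduces to Chan–Vese segmentation. If $\lambda\beta^2\to\infty$, its minimizers perform $K$-means clustering. A limiting minimizer without ties never has a triple junction. Consequently, for large enough fidelity and sharpness, the length of the output diverges for generic images near any piecewise constant $K$-level image with such a junction. For $1\ll\beta\ll\lambda^{-1/2}$ on a periodic domain, the gaps have area at least $(\sqrt3-\pi/2)R^2$ per junction, with an explicit radius $R$, and this is sharp. In the same range, a different labeling rule comes within a factor $2-2/K$ of the optimal Potts energy.

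## 1. Introduction

Variational segmentation differs from pixelwise classification in that it charges for the boundaries it creates. In the piecewise constant Mumford–Shah, or Potts, model [2], and in its two-phase version due to Chan and Vese [3], the charge is the boundary length. A minimizer therefore has boundaries of finite length however noisy the image is.

Phase-field methods approximate length by a double-well energy [4], and Jung, Kang and Shen [5] carried this approach over to several phases. If each phase has its own function, the regions may overlap or leave a vacuum. This is usually prevented by a constraint [6] or by a suitable encoding of the labels [7]. Convex relaxations keep a simplex constraint and round the solution afterwards. For these, Lellmann, Lenzen and Schnörr [8] proved that randomized rounding loses at most a factor $2$.

Li, Sun, Song and Guo [1] recently proposed a different design. Each of $K$ unconstrained fields carries its own Cahn–Hilliard energy. The fields interact only through a softmax in the fidelity term, and the segmentation is their pointwise argmax. The authors prove well-posedness of a gradient flow and stability of a numerical scheme. These results concern the fields. Since the argmax is discontinuous, they leave open a basic question: *which partition does the model produce, and is that partition regularized?*

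We answer this question as the interface width tends to zero. The answer cannot be read from the limit of the fields, because on a set of positive area the label may be decided by corrections that vanish in that limit.

Several of the mechanisms involved have precedents. Iglesias, Lu and Stuart [9] observed that penalizing a level-set function fails to regularize its sign, since the amplitude can shrink to zero. Our regime $\lambda\beta^2\to\infty$ is of this kind. The opening of junctions into cusped gaps is known for wet soap films [10, 11]. The constant $\sqrt3-\pi/2$ comes from the densest packing of discs. Related area bounds were obtained for packings of rounded domains [12, 13] and, by Bucur and Fragalà [14], for gaps bounded by circular arcs. We need arbitrary topology, narrow necks and merely bounded curvature, and give a proof by the classical method of parallel curves [15]. Our rounding uses Broder's random orders [16], and its constant is that of the isolating-cut heuristic for graphs [17].

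Our contributions are the following.

- We identify the limit of the energy and of the label map, for every limiting value of $\lambda\beta^2$ (Theorems 3.1 and 3.3). When $\lambda\beta^2\to0$, which includes fixed $\beta$, the label formula holds for all steady states of bounded rescaled energy.
- We show that the two-phase model with $\lambda\beta^2\to0$ is exact (Corollary 3.4). In every other case, for large enough fidelity and sharpness, the length of the output diverges generically on an open set of images (Theorem 4.3).
- For $1\ll\beta\ll\lambda^{-1/2}$, we give a labeling rule with an approximation guarantee (Proposition 5.1) and a sharp lower bound for the unregularized area (Theorem 5.3).

Section 2 recalls the model and the tools we use. Section 3 derives the limit problem and the limit labels. Section 4 treats junctions and noise, and Section 5 measures the gaps. Section 6 concludes.

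## 2. Motivation and Background

### 2.1 The Softmax Cahn–Hilliard Model

Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^2$ or a flat two-dimensional torus. The image $I$ belongs to the complete metric space $X=L^1(\Omega;[0,1])$. Fix $K\ge2$, write $[K]=\{1,\dots,K\}$, and let $\gamma_aD_a\in L^\infty(\Omega)$ be nonnegative priors. For $c\in[0,1]^K$ and $U\in H^1(\Omega;\mathbb R^K)$, put

$$
e_a(x,c)=(I(x)-c_a)^2+\gamma_aD_a(x),\qquad 
\Phi_a(U)=\frac{\exp(\beta u_a)}{\sum_b\exp(\beta u_b)},\qquad W(s)=\tfrac12s^2(1-s)^2,
$$

$$
\mathcal E(U,c)=\sum_{a=1}^K\int_\Omega\Big(\frac{\varepsilon^2}2|\nabla u_a|^2+W(u_a)\Big)+\lambda\int_\Omega\Phi(U)\cdot e(\cdot,c).
$$

The energy of [1] is $\mathcal E(U)=\min_c\mathcal E(U,c)$. The minimum is attained at the means $c_a(U)=\int I\Phi_a/\int\Phi_a$. Minimizers of $\mathcal E$ exist by the direct method.

A *steady state* of the flow in [1] is a weak solution, with natural boundary conditions, of

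$$
-\varepsilon^2\Delta u_a+W'(u_a)=-\lambda\beta\,\Phi_a\,(e_a-\Phi\cdot e),\qquad c=c(U). \tag{2.1}
$$

Every minimizer is a steady state. The *label map* $\ell$ is any measurable selection of $\arg\max_a\Phi_a(U)=\arg\max_au_a$.

### 2.2 Limitations of the Classical Sharp-Interface Theory

Write $P(F)$ for the perimeter of $F$ in $\Omega$, and set $\sigma=\int_0^1\sqrt{2W}=1/6$. Besides basic facts on sets of finite perimeter [18], we use two theorems.

**Modica–Mortola theorem** [4]. Let $M_\varepsilon(u)=\int_\Omega(\frac\varepsilon2|\nabla u|^2+\frac1\varepsilon W(u))$. If $M_\varepsilon(u_\varepsilon)$ is bounded as $\varepsilon\to0$, then a subsequence converges in $L^1$ to some $\mathbf 1_F$, and $\liminf M_\varepsilon(u_\varepsilon)\ge\sigma P(F)$ along it. For every $F$ of finite perimeter there are $u_\varepsilon\to\mathbf 1_F$ with $M_\varepsilon(u_\varepsilon)\to\sigma P(F)$.

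**Regularity theorem** [18, Theorems 21.8 and 28.1]. Suppose a planar set $F$ satisfies $P(F)\le P(F')+C|F\triangle F'|$ for all $F'$. Then $F$ has an open representative bounded in $\Omega$ by an embedded $C^1$ curve, possibly disconnected.

Length and fidelity balance when $\lambda$ is of order $\varepsilon$. Throughout, $\varepsilon\to0$ along a sequence, and

$$
\lambda/\varepsilon\to\Lambda\in(0,\infty),\qquad \beta\to\beta_0\in(0,\infty],\qquad \lambda\beta^2\to\kappa\in[0,\infty]. \tag{2.2}
$$

Note that $\kappa>0$ forces $\beta_0=\infty$.

The Modica–Mortola theorem gives limits with values in $\{0,1\}^K$. Only $K$ of these $2^K$ values have a unique largest coordinate. At the others, an arbitrarily small perturbation decides the label, and a perturbation of size $1/\beta$ changes the softmax by order one. Such a perturbation costs about $\beta^{-2}$ in potential and gains about $\lambda$ in fidelity. This is the origin of the parameter $\kappa$.

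## 3. The limit model

### 3.1 Variational formulation

Let $A=(A_1,\dots,A_K)$ be any family of sets of finite perimeter, and put $S(x)=\{a:x\in A_a\}$. Its *tie set* and its *gap* are

$$
T=\{x:|S(x)|\ne1\},\qquad G=\{x:S(x)=\emptyset\}\subset T.
$$

For $S\subset[K]$, let $S^*=S$ if $S\neq\emptyset$, and let $\emptyset^*=[K]$. Thus $S^*$ indexes the largest coordinates of $\mathbf 1_S$. Define the probability vectors

$$
p(S)=\lim_{\beta\to\beta_0}\Phi(\mathbf 1_S),\qquad 
q^S_a(v)=\frac{\mathbf 1_{S^*}(a)\exp v_a}{\sum_{b\in S^*}\exp v_b}\quad(v\in\mathbb R^K),
$$

and the cost

$$
\psi(S,e)=
\begin{cases}
p(S)\cdot e,&\kappa=0,\\[1mm]
\displaystyle\inf_{v\in\mathbb R^K}\Big\{\frac{|v|^2}{2\kappa}+q^S(v)\cdot e\Big\},&0<\kappa\le\infty.
\end{cases} \tag{3.1}
$$

This cost lies between $\min_ae_a$ and $\max_ae_a$, and it is $1$-Lipschitz in $e$ for the maximum norm. For $\kappa=\infty$ it equals $\min_{a\in S^*}e_a$. The second expression is continuous in $1/\kappa\in[0,\infty)$, being a finite-valued infimum of nondecreasing affine functions.

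The limit energy is

$$
\mathcal J(A,c)=\sigma\sum_aP(A_a)+\Lambda\int_\Omega\psi\big(S(x),e(x,c)\big)\,dx .
$$

Its restriction to partitions is the Potts energy

$$
\mathcal P(A,c)=\sigma\sum_aP(A_a)+\Lambda\sum_a\int_{A_a}\big(\omega e_a+(1-\omega)\bar e\big),
$$

where

$$
\bar e=\frac1K\sum_ae_a,\qquad \omega=\frac{\exp\beta_0-1}{\exp\beta_0+K-1}.
$$

For $\beta_0=\infty$ we have $\omega=1$, and $\mathcal P$ is the usual Potts energy. In general, the term containing $\bar e$ does not depend on the partition. Both functionals attain their minima, and $\min\mathcal J\le\min\mathcal P$.

### 3.2 Convergence of the Energy

**Theorem 3.1 (Sharp-interface limit).**

1. *If $\mathcal E(U_\varepsilon)\le C\varepsilon$, then along a subsequence $U_\varepsilon\to\mathbf 1_A=(\mathbf 1_{A_a})_a$ in $L^1$, $c(U_\varepsilon)\to c$, and $\mathcal J(A,c)\le\liminf\mathcal E(U_\varepsilon)/\varepsilon$.*
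2. *For every $(A,c)$ there are $U_\varepsilon\to\mathbf 1_A$ in $L^1$ with $\limsup\mathcal E(U_\varepsilon,c)/\varepsilon\le\mathcal J(A,c)$.*

*Consequently $\min\mathcal E/\varepsilon\to\min\mathcal J$, and limits of minimizers minimize $\mathcal J$.*

*Proof.* Compactness follows from the Modica–Mortola theorem, since $e_a\ge0$. Also $e(\cdot,c(U_\varepsilon))\to e(\cdot,c)$ uniformly.

**Step 1: the case $\kappa=0$.** Let $U_\varepsilon\to\mathbf 1_A$ with each $M_\varepsilon(u_a)$ bounded. Since $\operatorname{dist}(s,\{0,1\})^2\le8W(s)$,

$$
\beta^2\int_\Omega\operatorname{dist}(u_a,\{0,1\})^2\le C\varepsilon\beta^2\to0 .
$$

Hence $\beta(U_\varepsilon-\mathbf 1_A)\to0$ in measure, and so

$$
\Phi(U_\varepsilon)\to p(S)\quad\text{in }L^1. \tag{3.2}
$$

Both assertions now follow from the Modica–Mortola theorem.

**Step 2: the lower bound for $\kappa>0$.** Choose $\eta=\eta_\varepsilon\to0$ so slowly that

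$$
Z_\varepsilon=\{\max_a|u_a-\mathbf 1_{A_a}|<\eta\}
$$

satisfies $|\Omega\setminus Z_\varepsilon|\to0$. Passing to a subsequence, assume $\mathbf 1_{Z_\varepsilon}\to1$ a.e. Put

$$
v_\varepsilon=\beta(U_\varepsilon-\mathbf 1_A),\qquad H_\varepsilon(s)=\int_0^s\sqrt{2W}\,\mathbf 1_{[\eta,1-\eta]} .
$$

Outside $Z_\varepsilon$, the integrand of $M_\varepsilon(u_a)$ is at least $|\nabla H_\varepsilon(u_a)|$. On $Z_\varepsilon$ this gradient vanishes, and

$$
W(u_a)\ge\tfrac12(1-\eta)^2(u_a-\mathbf 1_{A_a})^2,\qquad |\Phi(U_\varepsilon)-q^S(v_\varepsilon)|\le C\exp(-\beta/2).
$$

Therefore

$$
\frac{\mathcal E(U_\varepsilon)}\varepsilon\ge\sum_a\int_\Omega|\nabla H_\varepsilon(u_a)|+\frac\lambda\varepsilon\int_\Omega h_\varepsilon-o(1), \tag{3.3}
$$

where

$$
h_\varepsilon=\mathbf 1_{Z_\varepsilon}\Big(\frac{(1-\eta)^2|v_\varepsilon|^2}{2\lambda\beta^2}+q^S(v_\varepsilon)\cdot e(\cdot,c)\Big)\ge0 .
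$$

We have $H_\varepsilon(u_a)\to\sigma\mathbf 1_{A_a}$ in $L^1$. Continuity of (3.1) in $1/\kappa$ gives $\liminf h_\varepsilon\ge\psi(S,e)$ a.e. Lower semicontinuity of the total variation and Fatou's lemma prove assertion 1.

**Step 3: the upper bound for $\kappa>0$.** Take Modica–Mortola recovery sequences for the sets $A_a$ and compose them with

$$
s\mapsto\min\Big\{1,\Big(\frac{s-\eta}{1-2\eta}\Big)^+\Big\}.
$$

This does not increase $W$, and it multiplies gradients by at most $(1-2\eta)^{-1}$. Letting $\eta\to0$ slowly, we obtain a recovery sequence $U^0_\varepsilon$ with values in $[0,1]^K$ that equals $\mathbf 1_A$ outside a set $N_\varepsilon$ with $|N_\varepsilon|\to0$.

For $v\in C_c^\infty(\Omega;\mathbb R^K)$, let $U_\varepsilon=U_\varepsilon^0+v/\beta$. The gradient part of $M_\varepsilon$ changes by $o(1)$. Since $\sqrt W$ is locally Lipschitz, the $L^2(N_\varepsilon)$ norm of $\sqrt{W(u_a)/\varepsilon}$ changes by at most $C(|N_\varepsilon|/(\varepsilon\beta^2))^{1/2}\to0$. Outside $N_\varepsilon$,

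$$
\frac{W(u_a)}\varepsilon=(1+o(1))\frac{v_a^2}{2\varepsilon\beta^2},\qquad \Phi(U_\varepsilon)=q^S(v)+o(1).
$$

Thus

$$
\limsup\frac{\mathcal E(U_\varepsilon,c)}\varepsilon\le\sigma\sum_aP(A_a)+\Lambda\int_\Omega\Big(\frac{|v|^2}{2\kappa}+q^S(v)\cdot e\Big).
$$

The infimum of the last integral over $v$ is $\int\psi(S,e)$. To see this, select at each point the first nearly optimal vector in a dense sequence of $\mathbb R^K$, truncate, and approximate boundedly a.e. by smooth maps. A diagonal argument completes the proof. ∎

### 3.3 Convergence of the Labels

When $\kappa=0$, the correction that decides the label has no effect on the limit energy. We extract it from the equation.

**Lemma 3.2 (First correction inside a well).** *Let $\delta\to0$ with $\varepsilon\le C\delta$. Let $f_\varepsilon\to f$ in $L^1$ with $|f_\varepsilon|\le C$. Suppose that $u=u_\varepsilon$ solves*

$$
-\varepsilon^2\Delta u+W'(u)=\delta f_\varepsilon
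$$

*with natural boundary conditions, that $\int W(u)\le C\varepsilon$, and that $u\to\mathbf 1_F$ in $L^1$. Then $(u-\mathbf 1_F)/\delta\to f$ in measure.*

*Proof.* **Step 1: most points are far from the interface.** Testing with $(u-2)^+$ and $(-1-u)^+$ gives $-1\le u\le2$ for small $\varepsilon$. Interior elliptic estimates then give $|\nabla u|\le C/\varepsilon$ at distance at least $\varepsilon$ from $\partial\Omega$. Put $\eta=\varepsilon^{1/8}$, $r=\varepsilon^{7/8}$ and

$$
\mathcal B=\{x:\operatorname{dist}(x,\partial\Omega)>2\varepsilon,\ \operatorname{dist}(u(x),\{0,1\})\ge\eta\}.
$$

For $x\in\mathcal B$, the gradient bound yields $\int_{B_\varepsilon(x)}W(u)\ge\eta^4\varepsilon^2/C$. A maximal $r$-separated subset of $\mathcal B$ therefore has at most $C/(\eta^4\varepsilon)$ points. Hence the $4r$-neighborhood of $\mathcal B\cup\partial\Omega$ has area at most

$$
Cr^2/(\eta^4\varepsilon)+Cr=O(\varepsilon^{1/4}).
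$$

It follows, by continuity of $u$, that for all $x$ outside a set of vanishing area we have $|u-j|<\eta$ on $B_{3r}(x)\subset\Omega$, where $j=\mathbf 1_F(x)$.

**Step 2: linearization.** If $m\ge\frac12$ and $|-\varepsilon^2\Delta w+mw|\le b$ in $B_r(y)$, then

$$
|w(y)|\le2b+4\exp\Big(-\frac r{4\varepsilon}\Big)\sup_{B_r(y)}|w|. \tag{3.4}
$$

This follows by comparison, on the square of side $r$ centered at $y$, with the supersolution

$$
2b+\sup|w|\,\sum_{i=1}^2\frac{\cosh((z_i-y_i)/(2\varepsilon))}{\cosh(r/(4\varepsilon))}.
$$

For $x$ as in Step 1, the function $w=(u-j)/\delta$ satisfies $|w|\le C/\varepsilon$ on $B_{3r}(x)$. Since $W''(0)=W''(1)=1$, it solves $-\varepsilon^2\Delta w+mw=f_\varepsilon$ there, with $|m-1|\le C\eta$. By (3.4), $|w|\le C$ on $B_{2r}(x)$.

Let $\rho_\varepsilon$ be the kernel of $(1-\varepsilon^2\Delta)^{-1}$ on $\mathbb R^2$. Extend $f_\varepsilon$ by zero, or periodically on the torus. Applying (3.4) to $w-\rho_\varepsilon*f_\varepsilon$, with coefficient $1$ and $b=C\eta$, gives

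$$
|w(x)-\rho_\varepsilon*f_\varepsilon(x)|\le C\eta .
$$

Finally $\rho_\varepsilon*f_\varepsilon\to f$ in $L^1(\Omega)$, because $\rho_\varepsilon$ is an approximate identity. ∎

**Theorem 3.3 (Limit of the label map).** *Let $U_\varepsilon$ be minimizers of $\mathcal E$. If $\kappa=0$, they may instead be any steady states with $\mathcal E(U_\varepsilon)\le C\varepsilon$. Suppose $U_\varepsilon\to\mathbf 1_A$ in $L^1$ and $c(U_\varepsilon)\to c$. Then*

$$
\Big|\Big\{x:\ \ell_\varepsilon(x)\notin\operatorname*{arg\,min}_{a\in S^*(x)}e_a(x,c)\Big\}\Big|\to0. \tag{3.5}
$$

Thus, on the tie set, the label of a point is chosen among the tied labels by the data at that point alone.

*Proof.* Outside a set of vanishing area, $\ell_\varepsilon(x)\in S^*(x)$.

**Step 1: the case $\kappa=0$.** By (2.1) and (3.2), Lemma 3.2 applies to $u_a$ with $\delta=\lambda\beta$ and $f=-p_a(e_a-p\cdot e)$. Where $a,b\in S^*$, we have $\mathbf 1_{A_a}=\mathbf 1_{A_b}$ and $p_a=p_b\ge1/K$. On that set,

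$$
\frac{u_a-u_b}{\lambda\beta}\to-p_a(e_a-e_b)\quad\text{in measure}.
$$

This proves (3.5).

**Step 2: the case $\kappa>0$.** It suffices to prove (3.5) along a subsequence of any given subsequence. Since $\mathcal E(U_\varepsilon)/\varepsilon\to\mathcal J(A,c)$, inequality (3.3) gives $\limsup\int h_\varepsilon\le\int\psi$. Dominated convergence gives $\int(\psi-h_\varepsilon)^+\to0$. Hence $h_\varepsilon\to\psi$ in $L^1$, and a.e. along a subsequence.

Fix a point of convergence that lies in $Z_\varepsilon$ for all small $\varepsilon$. There $\ell_\varepsilon$ indexes a largest coordinate of $v_\varepsilon$ among those in $S^*$. Suppose that $\ell_\varepsilon=a$ infinitely often, although $e_b<e_a$ for some $b\in S^*$.

If $\kappa=\infty$, then $q_a^S(v_\varepsilon)\ge1/K$ gives $h_\varepsilon\ge\psi+(e_a-e_b)/K$, a contradiction.

If $\kappa<\infty$, the vectors $v_\varepsilon$ are bounded. They therefore accumulate at a minimizer $v$ of (3.1) with $v_a\ge v_b$. If $v_a>v_b$, exchanging these two coordinates lowers the cost. If $v_a=v_b$, the equations $v_i/\kappa+q_i^S(e_i-q^S\cdot e)=0$ for $i=a,b$ give $e_a=e_b$. Both cases are impossible. ∎

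**Corollary 3.4 (Two exactly solvable cases).** *Let $(A,c)$ be a limit of minimizers.*

1. *If $\kappa=\infty$, then each $A_a$ is $\emptyset$ or $\Omega$, the vector $c$ minimizes $\int\min_ae_a(\cdot,c)$, and (3.5) holds with $[K]$ in place of $S^*$. Without priors, this is $K$-means clustering of the gray values.*
2. *If $K=2$ and $\kappa=0$, then $\min\mathcal J=\min\mathcal P$. If $\mathcal P(\cdot,c)$ has only one minimizing partition, then $\ell_\varepsilon$ converges to it in measure.*

*Proof.* For $\kappa=\infty$ we have $\mathcal J(A,c)\ge\Lambda\int\min_ae_a$, with equality when all the sets are empty. Equality forces $P(A_a)=0$ and $\min_{S^*}e_a=\min_{[K]}e_a$ a.e. This proves assertion 1.

For $K=2$ and $\kappa=0$ we have $p_1(S)=\frac12+\frac\omega2(\mathbf 1_{A_1}-\mathbf 1_{A_2})$. Therefore

$$
\mathcal J(A,c)=\tfrac12\mathcal P\big((A_1,\Omega\setminus A_1),c\big)+\tfrac12\mathcal P\big((\Omega\setminus A_2,A_2),c\big).
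$$

So the minima agree, and both partitions are optimal. If they coincide, the tie set is null. ∎

## 4. Triple junctions and robustness to noise

### 4.1 Absence of Triple Junctions

**Proposition 4.1 (Regularity of the phases).** *Let $(A,c)$ minimize $\mathcal J$. Each $A_a$ has an open representative with $C^{1,1}$ boundary in $\Omega$. If $|T|=0$, then $\Gamma=\Omega\cap\bigcup_a\partial A_a$ is a relatively closed embedded curve, with no endpoints or junctions in $\Omega$.*

*Proof.* Each set can be varied independently of the others, and $\psi$ is bounded. Hence $P(A_a)\le P(F)+C|A_a\triangle F|$ for all $F$, and the regularity theorem applies. For a local graph $y=f(x)$ of the boundary and a test function $\varphi$, the first variation gives

$$
\Big|\int \frac{f'\varphi'}{\sqrt{1+f'^2}}\Big|\le C\int|\varphi| .
$$

So $f\in C^{1,1}$.

At every point the density of $A_a$ is $0$, $\frac12$ or $1$, and it is $\frac12$ exactly on $\partial A_a$. If $|T|=0$, the densities sum to one. A point of $\Gamma$ then lies on exactly two boundaries and is exterior to all other sets. Near that point the two sets are complementary, so they share one boundary arc. ∎

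### 4.2 Divergence of the Boundary Length

Call $I\in X$ *rough* if $\operatorname{ess\,inf}_FI=0$ and $\operatorname{ess\,sup}_FI=1$ for every set $F$ of positive area and finite perimeter. This models impulse noise at all scales, possibly of very small total area.

**Lemma 4.2 (Generic images are rough).** *The rough images contain a dense $G_\delta$ subset of $X$.*

*Proof.* Let $X_N$ consist of the images with $I\ge1/N$ a.e. on some set $F$ satisfying $P(F)\le N$ and $|F|\ge1/N$. It is closed, by compactness of sets of bounded perimeter.

Given $I\in X$ and $0<\eta<1$, choose sets $Y_n$ with $\mathbf 1_{Y_n}\overset{*}{\rightharpoonup}\eta$, and put $I_n=I\mathbf 1_{\Omega\setminus Y_n}$. Then $\limsup\|I_n-I\|_{L^1}\le\eta|\Omega|$. Suppose infinitely many $I_n$ belong to $X_N$. A subsequence of the corresponding sets $F_n$ converges to some $F$, and

$$
0=|F_n\cap Y_n|\to\eta|F|>0,
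$$

which is absurd. Thus $X_N$ is nowhere dense. Apply the same argument to $1-I$ and use Baire's theorem. ∎

A *cartoon with a junction* is an image $I_0=\sum_{a=1}^Kg_a\mathbf 1_{\Omega_a}\in X$ with the following properties. The gray levels $g_a$ are distinct. The sets $\Omega_a$ partition $\Omega$ and have positive area and finite perimeter. In some disc, the partition consists of three sectors with three different labels.

**Theorem 4.3 (Loss of regularization).** *Assume $\gamma_a=0$ for all $a$, and consider either of the following cases.*

- *(a) $K\ge3$, $\kappa$ is arbitrary, $I_0$ is a cartoon with a junction, and $\Lambda$ and $\beta_0$ are sufficiently large in terms of $I_0$.*
- *(b) $K=2$, $\kappa>0$, and $\Lambda$ is sufficiently large in terms of $\Omega$ and $\kappa$.*

*Then $\min\mathcal J<\min\mathcal P$ on a nonempty open set $\mathcal O\subset X$, which in case (a) contains $I_0$. For every rough $I\in\mathcal O$, no subsequence of the label maps of minimizers converges in measure to a partition of finite perimeter. In particular,*

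$$
\sum_aP(\{\ell_\varepsilon=a\})\to\infty .
$$

*If $\kappa=0$, the same holds for all steady states with $\limsup\mathcal E(U_\varepsilon)/\varepsilon<\min\mathcal P$.*

*Proof.* Both minima are Lipschitz functions of $I\in X$, so the strict inequality is an open condition.

**Step 1: location of the means in case (a).** Put $L_0=\sum_aP(\Omega_a)$ and $g_*=\min_{a\ne b}|g_a-g_b|$. Suppose $\mathcal J(A,c)\le\min\mathcal P$. Comparison with the partition $(\Omega_a)$ and the means $(g_a)$ gives

$$
\int_\Omega\min_a(I_0-c_a)^2\le\frac{\sigma L_0}\Lambda+(1-\omega)|\Omega|+3\|I-I_0\|_{L^1}.
$$

Take $\Lambda$ and $\beta_0$ large, with $\omega\ge\frac12$, and take $I$ near $I_0$. The right side is then less than $(g_*/4)^2\min_a|\Omega_a|$, so every gray level is within $g_*/4$ of some mean. After relabeling,

$$
|c_a-g_a|<g_*/4\qquad\text{for all }a. \tag{4.1}
$$

In particular, the means are distinct.

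**Step 2: strict inequality in case (a).** Let $I=I_0$. Suppose that $\min\mathcal J=\min\mathcal P$ along a sequence $\Lambda_n\to\infty$, with any values of $\kappa$ and with values of $\beta_0$ as in Step 1. A minimizer $(A^n,c^n)$ of $\mathcal P$ then also minimizes $\mathcal J$. By Proposition 4.1, its interface $\Gamma^n$ is an embedded curve.

By (4.1), we have $e_b-e_a\ge g_*^2/2$ on $\Omega_a$ for $b\neq a$. Comparing with $((\Omega_a),c^n)$ yields

$$
\sigma\sum_aP(A^n_a)+\frac{\Lambda_ng_*^2}4\sum_a|A_a^n\setminus\Omega_a|\le\sigma L_0 .
$$

Hence $A_a^n\to\Omega_a$ in measure. Let $B_\rho$ be a small disc centered at the junction. Lower semicontinuity of the perimeter outside $\overline B_\rho$ gives

$$
\limsup_n\mathcal H^1(\Gamma^n\cap B_\rho)\le3\rho. \tag{4.2}
$$

Along a subsequence, the labels converge in measure on $\partial B_r$ for a.e. $r<\rho$. For large $n$, such a circle carries at least three labels, so it meets $\Gamma^n$ at least three times. By Sard's theorem, almost every circle meets every $\Gamma^n$ transversally. The number of intersections is then even, since they are the endpoints of the compact one-manifold $\Gamma^n\cap\overline B_r$. It is therefore at least four.

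The coarea inequality and Fatou's lemma now give $\liminf\mathcal H^1(\Gamma^n\cap B_\rho)\ge4\rho$. This contradicts (4.2). We take $\mathcal O$ to be a neighborhood of $I_0$ on which the strict inequality and Step 1 both hold.

**Step 3: case (b).** The number $\nu=\frac12-\psi(\emptyset,(0,1))$ is positive, because $v=0$ is not a critical point in (3.1). Split $\Omega$ into sets $E_0,E_1,E_2$ of finite perimeter with

$$
|E_0|=|E_1|=m,\qquad |E_2|=s,\qquad 0<\frac{s}{4m}<\nu .
$$

Let $I_n$ be binary images that equal $0$ on $E_0$, equal $1$ on $E_1$, and converge weakly to $\frac12$ on $E_2$. Taking $A=(E_0,E_1)$ and $c=(0,1)$ gives

$$
\min\mathcal J\le\sigma P(E_0)+\sigma P(E_1)+\Lambda s(\tfrac12-\nu).
$$

For fixed $\Lambda$, the minimizers of $\mathcal P$ for the images $I_n$ have bounded perimeter, so they are strongly precompact. If $\bar I$ is the weak limit of $I_n$, then $(I_n-c_a)^2\rightharpoonup(\bar I-c_a)^2+\frac14\mathbf 1_{E_2}$. Two of the three values of $\bar I$ must share a nearest mean, so

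$$
\int_\Omega\min_a(\bar I-c_a)^2\ge \frac{ms}{4(m+s)} .
$$

Consequently

$$
\liminf_n\min\mathcal P\ge\Lambda\Big(\frac s4+\frac{ms}{4(m+s)}\Big)\ge\Lambda s\Big(\frac12-\frac s{4m}\Big).
$$

This proves the strict inequality for large $\Lambda$ and then large $n$. Let $\mathcal O$ be the set of images for which it holds. Here too, $\mathcal J(A,c)<\min\mathcal P$ forces distinct means, since $c_1=c_2$ implies $\mathcal J(A,c)\ge\mathcal P((\Omega,\emptyset),c)$.

**Step 4: the labels.** Let $I\in\mathcal O$ be rough, and suppose that a subsequence of $\ell_\varepsilon$ converges to a partition $\ell$ of finite perimeter. By Theorem 3.1, we may assume that the fields and means converge to $(A,c)$ with $\mathcal J(A,c)<\min\mathcal P$. Then $|T|>0$, and the means are distinct.

Hence some set $F=\{S(x)=S_0,\ \ell(x)=a\}$ with $|S_0^*|\ge2$ has positive area. It also has finite perimeter. Choose $b\in S_0^*\setminus\{a\}$. By Theorem 3.3, $(I-c_a)^2\le(I-c_b)^2$ a.e. on $F$. So on $F$ the image stays on one side of $(c_a+c_b)/2\in(0,1)$, which contradicts roughness.

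Divergence of the length follows from compactness of partitions of bounded perimeter. ∎

## 5. Gaps and an alternative labeling rule

In this section $\beta_0=\infty$ and $\kappa=0$, that is, $1\ll\beta\ll\lambda^{-1/2}$. Then $\psi(S,e)$ is the average of $e_a$ over $a\in S^*$.

### 5.1 Priority Rounding

For a total order $\prec$ on $[K]$, let

$$
A_a^\prec=A_a\setminus\bigcup_{b\prec a}A_b .
$$

These sets are disjoint and have the same gap as $A$. Let $\widehat A^\prec$ be the partition obtained by giving that gap to the first label.

The corresponding rule for the fields is to choose the first $a$ with $u_a>\frac12$, and the first label if there is none. If $U_\varepsilon\to\mathbf 1_A$, the output of this rule converges in measure to $\widehat A^\prec$.

**Proposition 5.1 (Priority rounding).** *If $(A,c)$ minimizes $\mathcal J$, then so does $(A^\prec,c)$ for every order. Moreover,*

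$$
\frac1{K!}\sum_\prec\mathcal P(\widehat A^\prec,c)\le\Big(2-\frac2K\Big)\min\mathcal P .
$$

*Proof.* Choose the order uniformly at random. The first element of $S^*$ is uniform on $S^*$, so both roundings preserve the expected fidelity.

The sum $\sum_aP(A_a)$ counts the interface between $\{S(x)=S\}$ and $\{S(x)=S'\}$ with weight $|S\triangle S'|$. Suppose $S\ne S'$ are nonempty. Their first elements differ exactly when the first element of $S\cup S'$ lies in $S\triangle S'$. After either rounding, the expected weight is therefore

$$
\frac{2|S\triangle S'|}{|S\cup S'|}\le|S\triangle S'| .
$$

If $S'=\emptyset$, the weight for $A^\prec$ is $1\le|S|$. The expected weight for $\widehat A^\prec$ is $2(1-|S|/K)\le(2-2/K)|S|$.

Thus the average of $\mathcal J(A^\prec,c)$ is at most $\min\mathcal J$, and every term equals the minimum. Since the fidelity is nonnegative, the average of $\mathcal P(\widehat A^\prec,c)$ is at most $(2-2/K)\min\mathcal J$. Finally, $\min\mathcal J\le\min\mathcal P$. ∎

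### 5.2 A Packing Inequality

Let $\chi$ denote the Euler characteristic. The curvature $k$ of a boundary is taken positive for convex sets.

**Lemma 5.2 (Packings of bounded curvature).** *Let $A_1,\dots,A_K$ be disjoint open subsets of a flat torus $\Omega$, with $C^{1,1}$ boundaries satisfying $|k|\le1/R$. Then*

$$
\Big|\Omega\setminus\bigcup_aA_a\Big|\ge(2\sqrt3-\pi)R^2\sum_a\chi(A_a).
$$

*Proof.* For small $\eta$, the closed inner parallel sets at distance $\eta$ are disjoint $C^{1,1}$ domains with the same topology and with $|k|\le1/(R-\eta)$. We may take their union, rescale, and let $\eta\to0$ at the end. It therefore suffices to treat one compact $C^{1,1}$ domain $Q$, possibly disconnected, with $|k|\le1$. We may assume $\partial Q\neq\emptyset$. Put

$$
d=\operatorname{dist}(\cdot,Q),\qquad t_0=\frac2{\sqrt3}-1,\qquad \theta_t=\arccos\frac1{1+t}.
$$

For $0<t<t_0$ we have $\theta_t<\pi/6$. Nearest points of $Q$ will be counted in the universal cover.

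**Step 1: two nearest points are almost opposite.** Suppose $d(z)=t\in(0,t_0)$, and two distinct nearest points subtend the angle $\pi-2\theta$ at $z$, where $0\le\theta<\pi/2$. We claim that $\theta\le\theta_t$.

Suppose not. Put $s=\sin\theta$ and $b=(1+t)\cos\theta<1$. Choose coordinates in which $z=(-ts,0)$ and the two points are $(0,\pm t\cos\theta)$.

Along a graph, the sine of the inclination has derivative $\pm k$ with respect to $x$. At the upper point this sine equals $-s$. Hence $\partial Q$ continues from that point as a graph $f_+$ over $0\le x<1-s$, and the sine of its inclination is at most $x-s$. Integrating gives

$$
f_+(x)\le b-\sqrt{1-(x-s)^2}.
$$

Likewise, $\partial Q$ continues from the lower point as a graph $f_-$, and $-f_-$ satisfies the same bound.

The bound vanishes at $x_*=s-\sqrt{1-b^2}>0$. We have $x_*<1-s$. This is clear if $s\le\frac12$. If $s>\frac12$, it follows from $(1+t)^2<\frac43$, which gives

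$$
1-b^2>\frac{4s^2-1}3\ge(2s-1)^2 .
$$

Since $f_+(0)>f_-(0)$ and $f_+(x_*)\le f_-(x_*)$, the two graphs meet. As $\partial Q$ is embedded, their coincidence set is both open and closed in $[0,1-s)$. This contradicts $f_+(0)>f_-(0)$ and proves the claim.

In particular, two nearest directions make an angle greater than $2\pi/3$. So there are at most two nearest points.

**Step 2: the parallel curves.** Let $\Sigma$ be the set of points of $\{0<d<t_0\}$ with two nearest points. Since $t_0<1$, normal coordinates along a short arc of $\partial Q$ are bi-Lipschitz up to distance $t_0$. The distance to that arc is $C^{1,1}$ there, and its gradient is the unit normal.

Thus, in $\{0<d<t_0\}$, the function $d$ is locally $C^{1,1}$ away from $\Sigma$. Near a point of $\Sigma$ it has the form $\min(d_1,d_2)$, with $d_i\in C^{1,1}$ and $\nabla d_1\ne\nabla d_2$. Hence $\Sigma$ is a relatively closed $C^1$ curve. It stays away from $Q$, because $\partial Q$ has a tubular neighborhood.

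By Sard's theorem in one dimension, almost every $t\in(0,t_0)$ is a regular value of $d|_\Sigma$. Fix such a $t$. The sets $Q_t=\{d\le t\}$ and $G_t=\{d\ge t\}$ are compact surfaces with a common piecewise $C^{1,1}$ boundary. Its corners are the finitely many points of $\Sigma\cap\{d=t\}$. Let $n$ be their number. By Step 1, each interior angle of $G_t$ at a corner lies in $(0,2\theta_t]$. Away from the corners, $\partial Q_t$ has curvature

$$
\frac{k}{1+tk}\le\frac1{1+t}.
$$

**Step 3: counting corners.** The set $\Sigma\cap Q_t$ consists of $n/2$ properly embedded arcs and some closed curves. Cutting a surface along an arc raises its Euler characteristic by one, and cutting along a closed curve leaves it unchanged. Moreover, $Q_t\setminus\Sigma$ deformation retracts onto $Q$ along shortest segments. Therefore $\chi(Q)=\chi(Q_t)+n/2$. On the torus $\chi(Q_t)+\chi(G_t)=0$, so

$$
n-2\chi(G_t)=2\chi(Q). \tag{5.1}
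$$

**Step 4: Gauss–Bonnet and integration.** Let a component of $G_t$ have boundary length $L_i$, Euler characteristic $\chi_i\le1$ and $n_i$ corners. The Gauss–Bonnet formula and Step 2 give

$$
\frac{L_i}{1+t}\ge n_i(\pi-2\theta_t)-2\pi\chi_i=(\pi-6\theta_t)(n_i-2\chi_i)+4\theta_t(n_i-3\chi_i).
$$

If $n_i\ge3\chi_i$, it follows that

$$
L_i\ge(1+t)(\pi-6\theta_t)(n_i-2\chi_i).
$$

Otherwise $\chi_i=1$ and $n_i\le2$, and this inequality holds because its right side is nonpositive.

Sum over the components and use (5.1). The coarea formula and the substitution $1+t=\sec\theta$ give

$$
|\Omega\setminus Q|\ge2\chi(Q)\int_0^{t_0}(1+t)(\pi-6\theta_t)\,dt
=6\chi(Q)\int_0^{\pi/6}\tan^2\theta\,d\theta=(2\sqrt3-\pi)\chi(Q).\qquad∎
$$

### 5.3 The Area Lost at Each Junction

Suppose a finite network with $J$ vertices, all of them triple junctions, divides the torus into open phases $\Omega_a$. The network has Euler characteristic $J-\frac32J$, so $J=2\sum_a\chi(\Omega_a)$. For a disjoint family we therefore define

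$$
J(A)=2\sum_a\chi(A_a).
$$

This is the number of junctions of any such partition obtained by enlarging the sets without changing their topology.

**Theorem 5.3 (Sharp gap estimate).** *Let $\Omega$ be a flat torus, let $\beta_0=\infty$ and $\kappa=0$, and let $(A,c)$ minimize $\mathcal J$. Suppose that $M=\max_a\|e_a(\cdot,c)-\bar e(\cdot,c)\|_{L^\infty}$ is positive. Then, for every order $\prec$,*

$$
|G|\ge\Big(\sqrt3-\frac\pi2\Big)R^2\,J(A^\prec),\qquad R=\frac1{6\Lambda M}.
$$

*For every $K\ge3$ there are a torus and data for which equality holds, with $J(A^\prec)>0$, for all large $\Lambda$.*

*Proof.* **Step 1: the curvature bound.** By Proposition 5.1 we may replace $A$ by $A^\prec$. By Proposition 4.1 its boundaries are $C^{1,1}$. On disjoint families,

$$
\mathcal J(A,c)=\Lambda\int_\Omega\bar e+\sum_a\Big(\sigma P(A_a)+\Lambda\int_{A_a}(e_a-\bar e)\Big). \tag{5.2}
$$

Inward variations of $A_a$ preserve disjointness. They give $k_a\le\Lambda M/\sigma=1/R$ a.e. on $\partial A_a$. Away from the other boundaries, outward variations give $k_a\ge-1/R$.

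On $\partial A_a\cap\partial A_b$, the two curves are tangent and have opposite normals. The second derivatives of two $C^{1,1}$ graphs agree a.e. on their coincidence set. Hence $k_a=-k_b\ge-1/R$ a.e. there. Lemma 5.2 now gives the estimate.

**Step 2: equality.** Take a torus tiled by regular hexagons of side $1$, properly colored with three colors. Let $\Omega_a$ be the union of the hexagons of color $a$, with $\Omega_a=\emptyset$ for $a>3$. Let $I$ be constant and $\gamma_aD_a=\mathbf 1_{\Omega\setminus\Omega_a}$. Then $c_a=I$ is optimal, and $M=(K-1)/K$. Divided by $\sigma$, the $a$-th summand of (5.2) is

$$
P(A_a)-\frac{|A_a\cap\Omega_a|}R+\frac{|A_a\setminus\Omega_a|}{(K-1)R}. \tag{5.3}
$$

Assume $2(K-1)R<1$. We minimize each expression (5.3) separately. For $a>3$ the minimizer is empty.

For $a\le3$, let $d=\operatorname{dist}(\cdot,\Omega_a)$. The hexagons of one color are convex and at distance at least $1$ from each other. So the field $(1-2d)^+\nabla d$ has divergence at least $-2$ outside $\Omega_a$. The divergence theorem gives

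$$
P(\Omega_a)\le P(A_a\cup\Omega_a)+2|A_a\setminus\Omega_a| .
$$

By submodularity of the perimeter,

$$
P(A_a\cap\Omega_a)\le P(A_a)+2|A_a\setminus\Omega_a| .
$$

Thus every minimizer of (5.3) lies in $\Omega_a$.

We now use the following special case of [19, Theorem 2.3]. If $H$ is a convex polygon and $1/R$ exceeds its Cheeger constant, then the unique minimizer of $P(F)-|F|/R$ over $F\subset H$ is the union of the discs of radius $R$ contained in $H$. For our hexagons the Cheeger constant is at most $P(H)/|H|=4/\sqrt3<1/R$.

The resulting rounded hexagons are disjoint, so together they minimize (5.2). By Proposition 5.1 they minimize $\mathcal J$. Each contributes $2$ to $J$ and leaves the area $(2\sqrt3-\pi)R^2$ of its hexagon uncovered. ∎

**Remark 5.4 (Scope of the results).** The image is fixed as $\varepsilon\to0$, so the theorems concern structure that is coarse compared with the interface width. For $\kappa>0$ they describe global minimizers, and the flow may stop at other steady states. They therefore do not conflict with the experiments in [1].

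## 6. Conclusions

The softmax Cahn–Hilliard model regularizes each phase field, but its label map inherits this regularity only away from ties. On the tie set, the limit label is a pixelwise decision. With two phases and $\lambda\beta^2\to0$, ties bring no energetic gain and the Chan–Vese model is recovered. A sharper softmax makes ties profitable, and in the extreme case it removes phase separation altogether. With three or more phases, a minimizer cannot form a triple junction without ties. For $1\ll\beta\ll\lambda^{-1/2}$, the least gap area per junction is that of the curved triangle between three touching discs of radius $R\approx\varepsilon/(6\lambda M)$. In that range, priority rounding of the same fields yields a limit partition of finite length, whose Potts energy for the best order is at most $2-2/K$ times the optimum.
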